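# Model-Agnostic Meta-Learning without Task Identities: A Sharp Batch-Size Threshold and Nearly Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based methods such as MOML find a stationary point of the model-agnostic meta-learning (MAML) objective over $n$ tasks while drawing only $B=O(1)$ tasks and $K=O(1)$ samples per task in each iteration. To address their memory, they must be told which task each batch came from. We determine what is possible without this information. If $BK<n$, no algorithm converges, whatever its memory and running time. If $BK\ge n$, every algorithm with fixed $B$ and $K$ needs $\Omega(\epsilon^{-n})$ iterations to reach an $\epsilon$-stationary point. Both lower bounds hold for convex tasks in one dimension. We also give an algorithm that, whenever $BK\ge n$, needs $\tilde O(\epsilon^{-n}+\epsilon^{-6})$ iterations for nonconvex tasks in any dimension. The threshold is therefore exact, and for every $n\ge6$ the optimal exponent equals the number of tasks. When each identifier is shared by $m$ clients, the same results hold with $m$ in place of $n$.

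## 1 Introduction

Meta-learning trains one model on many tasks so that it can be adapted cheaply to each of them. MAML (Finn et al., 2017) adapts by one gradient step and solves

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n\mathcal L_i\big(w-\alpha\nabla\mathcal L_i(w)\big),\qquad \mathcal L_i(w)=\mathbb E_{z\sim D_i}[\ell(w;z)],\tag{1}$$

where $D_i$ is the data distribution of task $i$.

An iteration of a stochastic method draws $B$ tasks and $K$ samples from each. The resulting meta-gradient is biased, so the guarantees of Fallah et al. (2020) and Hu et al. (2020) need $K$ to grow as the target accuracy $\epsilon$ shrinks. Wang, Yuan, Ying and Yang (2023) removed this requirement. Their algorithm MOML stores a moving average of each task's adapted model. It reaches $\mathbb E\|\nabla F(w)\|\le\epsilon$ in $O(n\epsilon^{-5})$ iterations with $B,K=O(1)$, and later methods improve the exponent (Wang and Yang, 2022; Jiang et al., 2022).

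These constant-batch methods use a resource that the original MAML does not: the identity of the task behind each batch. In cross-device federated learning, this means a persistent client identifier or persistent client state, which a system may not provide (J. Wang et al., 2021, Section 7.5). In continual learning, it means a task label. An algorithm with enough memory could try to infer the identities from the data, so it is not obvious that they matter.

> *Is constant-batch convergence possible without task identities, and if so, at what cost?*

### 1.1 Contributions

We call an algorithm *anonymous* if it sees the batches but not the task indices. We work under the assumptions used for $\text{MOML}^{\text{v1}}$.

- **An exact threshold.** Anonymous algorithms can reach every accuracy if and only if $BK\ge n$ (Theorems 3 and 8). So no anonymous algorithm can match MOML's guarantee with batch sizes independent of $n$.
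- **The optimal exponent.** For fixed $B,K$ with $BK\ge n$, the complexity is $\Omega(\epsilon^{-n})$ and $\tilde O(\epsilon^{-n}+\epsilon^{-6})$. For $n\ge6$ these bounds differ by a factor $O(\log^2(1/\epsilon))$. The upper bound is dimension-free and assumes no separation between tasks.
- **Partial identities.** If each identifier is shared by $m$ tasks, the threshold is $BK\ge m$, and the optimal exponent is $m$ for $m\ge6$ (Corollary 1).

**Table 1.** Comparison with existing approaches. Assumptions vary across the earlier works. In the last three rows, constants may depend on $n$.

| Algorithm | Uses identities | Samples per iteration | Sample complexity |
|---|---|---|---|
| BSGD (Hu et al., 2020) | no | $O(\epsilon^{-2})$ | $O(\epsilon^{-6})$ |
| Multilevel Monte Carlo (Hu et al., 2021) | no | random, with maximum growing in $1/\epsilon$ | $\tilde O(\epsilon^{-4})$ |
| E-BSGD (He and Kasiviswanathan, 2023) | no | $O(\epsilon^{-1/2})$ | $O(\epsilon^{-4.5})$ |
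| MOML (Wang et al., 2023) | yes | $O(1)$ | $O(n\epsilon^{-5})$ |
| SOX (Wang and Yang, 2022) | yes | $O(1)$ | $O(n\epsilon^{-4})$ |
| MSVR (Jiang et al., 2022) | yes | $O(1)$ | $O(n\epsilon^{-3})$ |
| **Any algorithm (Theorem 3)** | no | fewer than $n$ | $\infty$ |
| **Any algorithm (Theorem 3)** | no | any constant $\ge n$ | $\Omega(\epsilon^{-n})$ |
| **AnonMAML (Theorem 8)** | no | any constant $\ge n$ | $\tilde O(\epsilon^{-n}+\epsilon^{-6})$ |

## 2 Related Works

**Optimization theory of MAML.** Each earlier method in Table 1 either indexes a memory by task or lets its largest batch grow with $1/\epsilon$. We know of no earlier anonymous method that converges with a fixed batch. The lower bounds of Hu et al. (2020) concern a biased gradient oracle, and those of Arjevani et al. (2020, 2023) concern unbiased oracles for a single function. None addresses task identity. We borrow rare, large noise from Arjevani et al. (2023), and the estimation of gradient differences by Hessians along a segment from Arjevani et al. (2020).

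**Mixtures and unlabeled data.** For $B=1$, anonymous data are grouped samples from a mixture. With unknown weights, groups of size $2n-1$ are necessary and sufficient for identifiability (Rabani et al., 2014; Vandermeulen and Scott, 2019). The case $B=n$ resembles orbit recovery under the symmetric group (Bandeira et al., 2023). Moment matching is the standard route to lower bounds for mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and we follow it.

The closest statistical work is by Hundrieser et al. (2025). In a deconvolution model, they show that $n$ equally weighted atoms can be located at the minimax rate $T^{-1/(2n)}$, with faster rates for separated clusters. Our Lemma 10 rests on the same classical link between power sums and polynomial roots, combined with one-dimensional projections as in Doss et al. (2023). These works estimate one fixed mixture. An optimizer must instead evaluate a nonlinear function of the tasks at many adaptively chosen points.

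**Reusing a representation.** Our algorithm enlarges a stored representation only when it fails to explain a new query, an idea used in lifelong learning by Balcan et al. (2015). We count the enlargements by the determinant-doubling argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $v_i(w)=w-\alpha\nabla\mathcal L_i(w)$. Then $\nabla F=\frac1n\sum_i\nabla F_i$, where

$$\nabla F_i(w)=(I-\alpha\nabla^2\mathcal L_i(w))\nabla\mathcal L_i(v_i(w)).$$

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. Tensors, and matrices used as blocks of a vector, carry the Frobenius norm. Constants in $O(\cdot)$ and $\lesssim$ depend only on $n$ and the problem constants below, and never on $d$ or the accuracy.

### 3.2 Assumptions

Fix $n\ge2$ and positive *problem constants* $L,\rho,\sigma_G,\sigma_H,\Delta,G$ and $\alpha\le1/L$.

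**Assumption 1.** Each $\mathcal L_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.

**Assumption 2.** For $z\sim D_i$, the derivatives $\nabla\ell(w;z)$ and $\nabla^2\ell(w;z)$ are unbiased, with mean squared errors at most $\sigma_G^2$ and $\sigma_H^2$.

**Assumption 3.** $F(0)-\inf F\le\Delta$.

**Assumption 4.** $\|\nabla\mathcal L_i(w)\|\le G$ for all $i$ and $w$.

The formula for $\nabla F_i$ shows that $\|\nabla F\|\le2G$ and that $\nabla F$ is Lipschitz with constant $L_F=4L+\alpha\rho G$.

In each *iteration*, $B\le n$ distinct tasks are drawn uniformly, in random order, and $K$ independent samples are drawn from each. Here $K$ counts all samples taken from one task in the iteration. Iterations are independent.

An anonymous algorithm receives the $B\times K$ array of samples, one row per task, without the task indices. It knows $\ell$, $n$ and the problem constants. It may randomize, and its memory and computation are unlimited. Let $T^*(\epsilon)$ be the least number of iterations with which some anonymous algorithm outputs $\hat w$ satisfying $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ on every instance. If there is no such number, $T^*(\epsilon)=\infty$.

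### 3.3 Main Challenges

A lower bound must cover algorithms that store all data and cluster the batches. We therefore need two sets of tasks whose data look alike but whose stationary points differ.

A matching upper bound faces two obstacles. First, at the rate $T^{-1/(2n)}$, a budget of $\epsilon^{-n}$ iterations locates the adapted models only to accuracy $\sqrt\epsilon$. The meta-gradient is needed to accuracy $\epsilon$, so the first-order errors must be made to cancel across tasks.

Second, gradient descent takes about $\epsilon^{-2}$ steps and meets a new mixture at each one. Solving every mixture problem to accuracy $\epsilon$ would cost about $\epsilon^{-2n-2}$ iterations. We must instead solve only logarithmically many, each to accuracy $\sqrt\epsilon$.

## 4 Lower Bounds for Anonymous Algorithms

### 4.1 Construction Outline

Fix $2\le m\le n$. Define $\theta^+,\theta^-\in[-1,1]^n$ by taking $\lfloor n/m\rfloor$ copies of

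$$\Big(\cos\tfrac{2j\pi}{m}\Big)_{j=1}^m\qquad\text{and}\qquad\Big(\cos\tfrac{(2j-1)\pi}{m}\Big)_{j=1}^m,$$

respectively, and padding with zeros. Their first $m-1$ power sums agree. They are separated by the function

$$f(x)=(1-x^2)^2\,\mathcal T_m(x)\,\mathbb I[|x|\le1],$$

where $\mathcal T_m$ is the Chebyshev polynomial. Put $f^\pm=\frac1n\sum_if(\theta_i^\pm)$ and

$$\lambda=\min\{L/4,\rho,G/4\},\qquad\gamma=50\epsilon,\qquad b=m\sqrt{250\epsilon/\rho},\qquad p=\frac{b^2}{\alpha^2\sigma_G^2}.$$

Let $h(0)=0$ and $h'(w)=\min\{1,\max\{2-|w|,0\}\}$. The loss, in dimension $d=1$, is

$$\ell(w;z)=\phi(w)+zw,\qquad \phi'(w)=\lambda h(w)+\gamma\Big(f(-w/b)-\frac{f^++f^-}{2}\Big).$$

Under task $i$, the sample $z$ equals $\pm\sigma_G/\sqrt p$ with probability $p(1\pm\theta_i)/2$, and equals $0$ otherwise. Taking $\theta=\theta^+$ or $\theta=\theta^-$ gives two instances, with objectives $F_+$ and $F_-$.

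### 4.2 Complexity Analysis

The first lemma shows that the two instances have no common approximate stationary point. All proofs are in the appendices.

**Lemma 1.** There is $c_0>0$, depending only on the problem constants, such that the following holds for $\epsilon\le c_0/m^2$. Both instances are well defined and satisfy Assumptions 1–4. Moreover, there is a set $E\subset\mathbb R$ with $|F_+'|>4\epsilon$ on $E$ and $|F_-'|>4\epsilon$ outside $E$.

The second shows that only an iteration with at least $m$ nonzero samples can tell them apart.

**Lemma 2.** The laws of $T$ anonymous iterations under the two instances are within total variation distance $T\binom{BK}{m}p^m$. In particular, they are equal if $BK<m$.

**Theorem 3.** Under Assumptions 1–4:

1. If $BK<n$ and $\epsilon\le c_0/(BK+1)^2$, then $T^*(\epsilon)=\infty$.
2. For all $B,K$ and all $\epsilon\le c_0/n^2$,
$$T^*(\epsilon)\ \ge\ \frac12\left(\frac{\rho\,\alpha^2\sigma_G^2}{680\,nBK\,\epsilon}\right)^{n}.$$

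**Remark 4.** Every sample loss in the construction is convex, with Lipschitz gradient and Hessian. The Hessians are noiseless and identical across tasks. Hence sample-wise smoothness and Hessian similarity do not remove the obstacle, and neither does bounded noise (Appendix D.2). The cause is the adaptation step: for $\alpha=0$, SGD converges with one anonymous sample per iteration.

## 5 AnonMAML: Convergence without Task Identities

Throughout this section, $BK\ge n$, and $\delta\in(0,1]$ is a resolution that will be of order $\sqrt\epsilon$.

### 5.1 Algorithm Outline

A *probe* is a map $Y$, possibly randomized, from a sample to a Euclidean space, such that $\mathbb E_{D_i}\|Y(z)\|^2\le1$ for all $i$. A map whose second moments are bounded by a known constant is treated as a probe after rescaling. The *profile* of $Y$ is the tuple $y=(y_1,\dots,y_n)$ of task means $y_i=\mathbb E_{D_i}Y(z)$. Its moments are $P_k(y)=\sum_iy_i^{\otimes k}$.

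For a nonempty proper subset $S\subset[n]$, let $\operatorname{sep}_y(S)=\min_{i\in S,\,j\notin S}\|y_i-y_j\|$. Let $\operatorname{sep}_y([n])=1$.

**Definition 5.** A tuple $\hat y$ is a *sketch* of $y$ if, after reordering $\hat y$,

$$\|y_i-\hat y_i\|\lesssim\delta\ \text{ for all }i,\qquad \operatorname{sep}_y(S)\,\Big\|\sum_{i\in S}(y_i-\hat y_i)\Big\|\lesssim\delta^2\ \text{ for all nonempty }S\subseteq[n].\tag{2}$$

The second condition says that errors nearly cancel within every well-separated cluster of tasks. We use two subroutines, which are constructed in Appendix A. Each draws fresh iterations and fails with probability at most $\zeta$.

- **Fit**$(Y)$ returns a sketch of $y$. It uses $O(\delta^{-2n}\log(2/\zeta))$ iterations.
- **Gram**$(Y)$ returns a matrix $\hat\Sigma\succeq0$ of rank at most $n$ with $\|\hat\Sigma-\sum_iy_iy_i^\top\|_*\le\delta^4$. Every $y_i$ is then within $\delta^2$ of the range of $\hat\Sigma$. It uses $O(\delta^{-8}\log(2/\zeta))$ iterations.

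Fit is the expensive subroutine, so we avoid it whenever possible. The memory holds one reference probe $A$ and a sketch $\hat a$ of its profile $a$. Second moments suffice to test whether a new profile is nearly a linear image of $a$. If it is, we apply the same linear map to $\hat a$.

> **Algorithm 1: Sketch$(Y)$.** The memory starts as $A=0$, $\hat a=0$ and persists across calls. Let $\kappa^2=2^{n+1}$.
>
> 1. Compute $\hat\Sigma=\mathrm{Gram}((A,Y))$, where $(A,Y)$ is the concatenated probe.
> 2. If some matrix $W$ satisfies $\|W\|\le\kappa$ and $\operatorname{tr}\big([-W,\,I]\,\hat\Sigma\,[-W,\,I]^\top\big)\le3\kappa^2\delta^4$, return $(W\hat a_i)_{i\in[n]}$.
> 3. Otherwise set $A\leftarrow(A,Y)/\sqrt2$ and $\hat a\leftarrow\mathrm{Fit}(A)$. Return the $Y$-blocks of $(\sqrt2\,\hat a_i)_{i\in[n]}$.

To estimate the meta-gradient, we first locate the adapted models roughly. We then sketch the coefficients of Taylor expansions around these locations.

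> **Algorithm 2: MetaGrad$(w)$.**
>
> 1. Let $X(z)=-\alpha\nabla\ell(w;z)$. Let the columns of $U$ be an orthonormal basis of the range of $\mathrm{Gram}(X)$.
> 2. Let $(c_j)_{j\in[n]}=\mathrm{Sketch}(U^\top X)$ and $x_j=w+Uc_j$.
> 3. For each $j$, apply Gram to $\nabla\ell(x_j;z)$ and to each column of $\nabla^2\ell(x_j;z)U$. Let the columns of $V$ be an orthonormal basis of the sum of all these ranges.
> 4. With $\tau$ uniform on $[0,1]$, let $Y(z)$ have the following blocks, for $j,k\in[n]$:
> $$\xi=U^\top X(z),\qquad N=(I-\alpha\nabla^2\ell(w;z))V,$$
> $$g^j=V^\top\nabla\ell(x_j;z),\qquad J^{jk}=V^\top\nabla^2\ell\big(x_k+\tau(x_j-x_k);z\big)U.$$
> 5. Let $\hat y=\mathrm{Sketch}(Y)$. Project each $\hat y_i$ orthogonally onto the subspace
> $$\mathcal V=\{(\xi,N,g,J):\ g^j-g^k=J^{jk}(c_j-c_k)\ \text{ for all }j,k\}.$$
> 6. Let $c_{j(i)}$ be the point among $c_1,\dots,c_n$ nearest to the $\xi$-block of $\hat y_i$. Return $\frac1n\sum_i\Psi_{j(i)}(\hat y_i)$, where
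> $$\Psi_j(\xi,N,g,J)=N\big(g^j+J^{jj}(\xi-c_j)\big).$$

The projection in step 5 forces the estimated gradients at nearby locations to have nearly equal errors. This lets the cancellation in (2) carry over to the meta-gradient.

> **Algorithm 3: AnonMAML.** Start at $w=0$ and repeat the following. Compute $\hat G=\mathrm{MetaGrad}(w)$. If $\|\hat G\|\le\epsilon/2$, return $w$. Otherwise set $w\leftarrow w-\hat G/L_F$.

### 5.2 Convergence Analysis

The first lemma shows that the number of expensive calls does not depend on the number of queries.

**Lemma 6.** Suppose that no call to Fit or Gram fails. Then, for any adaptively chosen sequence of probes, every call to Algorithm 1 returns a sketch, with the same constants in (2). In total, Fit is called at most $n\log_2(2/\delta^4)$ times.

The second shows that resolution $\delta$ gives a meta-gradient of accuracy $\delta^2$.

**Lemma 7.** Suppose that no call to Fit or Gram fails. Then $\|\mathrm{MetaGrad}(w)-\nabla F(w)\|\lesssim\delta^2$.

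**Theorem 8.** Let Assumptions 1–4 hold, and let $BK\ge n$ and $\epsilon\le1/2$. With the parameters and budget caps of Appendix C, AnonMAML returns $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ after

$$O\big(\epsilon^{-n}\log^2(1/\epsilon)+\epsilon^{-6}\log(1/\epsilon)\big)$$

iterations. Together with Theorem 3, this gives $T^*(\epsilon)=\tilde\Theta(\epsilon^{-n})$ for all fixed $n\ge6$ and fixed $B,K$ with $BK\ge n$.

## 6 Shared Identifiers in Personalized Federated Learning

Consider clients that draw fresh samples, carry no identifier, and keep no state between rounds. One round is then one anonymous iteration, where $K$ counts all the samples a client uses in that round. Theorem 3 applies to every protocol among such clients.

The cross-device version of LocalMOML (Wang et al., 2023) is such a protocol, because it resets the personalized models in each round. It uses $O(\epsilon^{-4})$ rounds and $O(\epsilon^{-2})$ samples per client per round. By Theorem 3, any anonymous protocol with $O(\epsilon^{-4})$ rounds needs $BK=\Omega(\epsilon^{-1+4/n})$. For $n\ge5$, the local phases must therefore grow as $\epsilon$ shrinks.

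A system might instead reveal a coarse identifier, such as a cohort number or a hash value. The group size then takes the place of $n$.

**Corollary 1.** Suppose that the tasks form $n/m$ groups of size $m\ge2$, and that each row of the array is labeled by its group. Fix $B$ and $K$, and let $\epsilon\le\min\{1/2,\,c_0/m^2\}$.

1. If $BK<m$, no algorithm guarantees an $\epsilon$-stationary point.
2. If $BK\ge m$, then $\Omega(\epsilon^{-m})$ iterations are necessary and $\tilde O(\epsilon^{-m}+\epsilon^{-6})$ are sufficient.

## 7 Conclusions and Discussion

Task identities are essential to the constant-batch guarantee of memory-based MAML. Without them, each iteration must contain at least as many samples as there are tasks. Even then, for $n\ge6$, the optimal exponent of $1/\epsilon$ is $n$.

The threshold is exact for all $n\ge2$, but our rates do not match for $n\le5$. The constants in Theorem 8 grow rapidly with $n$, and we bound samples rather than computation. AnonMAML thus shows that the lower bound is nearly tight, and is not intended for practical use. We also rely on uniform sampling from a known number of tasks. Unknown sampling probabilities, and the exact dependence on $B$ and $K$ above the threshold, remain open.

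## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.
- A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. Wein. Estimation under group actions: Recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 2023.
- N. Doss, Y. Wu, P. Yang, and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.
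- A. Fallah, A. Mokhtari, and A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*, 2020.
- C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- L. He and S. Kasiviswanathan. Debiasing conditional stochastic optimization. *NeurIPS*, 2023.
- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.
- Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.
- Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
- S. Hundrieser, T. Manole, D. Litskevich, and A. Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824, 2025.
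- W. Jiang, G. Li, Y. Wang, L. Zhang, and T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. *NeurIPS*, 2022.
- Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.
- R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.
- B. Wang and T. Yang. Finite-sum coupled compositional stochastic optimization: Theory and applications. *ICML*, 2022.
- B. Wang, Z. Yuan, Y. Ying, and T. Yang. Memory-based optimization methods for model-agnostic meta-learning and personalized federated learning. *JMLR*, 24, 2023. arXiv:2106.04911.
- J. Wang et al. A field guide to federated optimization. arXiv:2107.06917, 2021.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

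## Appendix A. Preliminary Lemmas

**Lemma 9.** Let $BK\ge n$, $k\le n$ and $\eta,\zeta\in(0,1]$. For any probe $Y$, one can estimate $P_k(y)$ to error $\eta$, with probability at least $1-\zeta$, from $O(\eta^{-2}\log(2/\zeta))$ anonymous iterations.

*Proof.* We show by induction on $k$ that $P_k(y)$ has an unbiased estimator that uses $O(1)$ iterations and has second moment $O(1)$.

Fix $k$ cells of the array. Suppose they occupy $r$ rows, with $k_1,\dots,k_r\ge1$ cells in those rows. Let $Z$ be the tensor product of $Y$ over these cells, using independent internal randomness. Given the tasks, the factors are independent. Hence $\mathbb E\|Z\|^2\le1$, and

$$\frac{n!}{(n-r)!}\,\mathbb EZ=\sum_{i_1,\dots,i_r\text{ distinct}}y_{i_1}^{\otimes k_1}\otimes\cdots\otimes y_{i_r}^{\otimes k_r}=\sum_{\sigma}\Big(\prod_{\beta\in\sigma}(-1)^{|\beta|-1}(|\beta|-1)!\Big)\,Q_\sigma .$$

The last step is Möbius inversion over the set partitions $\sigma$ of $[r]$. The tensor $Q_\sigma$ is the corresponding sum over all index tuples that are constant on each block of $\sigma$. Up to a permutation of slots, it is a tensor product of moments of $y$, one per block.

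The one-block partition contributes $(-1)^{r-1}(r-1)!\,P_k(y)$. All other partitions involve only moments of order below $k$. Solve for $P_k(y)$, replace $\mathbb EZ$ by $Z$, and replace each lower moment by an independent copy of its estimator. This completes the induction.

By Chebyshev's inequality, an average of $O(\eta^{-2})$ copies is within $\eta/3$ of $P_k(y)$ with probability at least $3/4$. Form $O(\log(2/\zeta))$ such averages. With probability at least $1-\zeta$, more than half are within $\eta/3$. Output an average that is within $2\eta/3$ of more than half of them. Its error is at most $\eta$. ∎

**Lemma 10.** Let $a$ and $\hat a$ be $n$-tuples in the unit ball of a Euclidean space, with $\|P_k(a)-P_k(\hat a)\|\le2\delta^n$ for all $k\le n$. Then $\hat a$ is a sketch of $a$.

*Proof.* For $S=[n]$, the second condition in (2) follows from the case $k=1$. We prove the remaining conditions first on the real line.

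Let $Q(x)=\prod_i(x-a_i)$ and $\hat Q(x)=\prod_i(x-\hat a_i)$. By Newton's identities, their coefficients are fixed polynomials in the power sums, which lie in $[-n,n]$. So there is $r_0=C_n\delta$ such that $|Q-\hat Q|\le r_0^n/2$ on the complex disc $|x|\le2$. If $r_0>1$, then $\delta\gtrsim1$ and (2) is trivial. Assume $r_0\le1$.

For $r\in[r_0,1]$, let $\Omega_r$ be the union of the open discs of radius $r$ around the $a_i$. On $\partial\Omega_r$ we have $|Q|\ge r^n$, so

$$|\hat Q/Q-1|\le\tfrac12(r_0/r)^n\le\tfrac12.\tag{3}$$

By Rouché's theorem, each component of $\Omega_{r_0}$ contains equally many roots of $Q$ and $\hat Q$. Match the roots within components. Then $|a_i-\hat a_i|\le2nr_0$, which is the first condition.

Let $S$ be a nonempty proper subset, and put $r=\operatorname{sep}_a(S)/3\le2/3$. If $r<r_0$, the second condition follows from the first. Otherwise, let $\Omega$ be the union of the discs of radius $r$ around the $a_i$ with $i\in S$. It is a union of components of $\Omega_r$, so it contains $a_i$ and $\hat a_i$ exactly when $i\in S$.

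By (3), the principal logarithm of $\hat Q/Q$ is analytic near $\partial\Omega$. The residue theorem and integration by parts give

$$\sum_{i\in S}(\hat a_i-a_i)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}x\,\big(\log(\hat Q/Q)\big)'\,dx=-\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\log(\hat Q/Q)\,dx .$$

The contour has length at most $2\pi nr$, and $|\log(\hat Q/Q)|\le(r_0/r)^n\le(r_0/r)^2$ on it. Therefore $\operatorname{sep}_a(S)\,|\sum_{i\in S}(\hat a_i-a_i)|\le3nr_0^2$.

In general dimension, let $\mathcal X$ be the set of linear combinations of the $a_i$ and $\hat a_i$ with coefficients in $\{-1,0,1\}$. It has at most $9^n$ elements and spans at most $2n$ dimensions. A union bound for a random direction in this span yields a unit vector $\omega$ with $|\langle\omega,x\rangle|\gtrsim\|x\|$ for all $x\in\mathcal X$.

The projections of $a$ and $\hat a$ on $\omega$ satisfy the hypothesis on the line, so they satisfy (2). Every vector whose norm appears in (2), including those defining $\operatorname{sep}_a$, lies in $\mathcal X$. Hence (2) holds for $a$ and $\hat a$. ∎

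**Lemma 11.** Let $\hat y$ be a sketch of $y$, ordered as in (2), and put $e_i=y_i-\hat y_i$. Let $\Lambda_1,\dots,\Lambda_n$ be linear maps with $\|\Lambda_i\|\lesssim1$ and $\|\Lambda_i-\Lambda_j\|\lesssim\|y_i-y_j\|+\delta$. Then $\|\sum_i\Lambda_ie_i\|\lesssim\delta^2$.

*Proof.* Take a minimum spanning tree on $[n]$ for the weights $\|y_i-y_j\|$, rooted at $1$. For $j\ne1$, let $j'$ be the parent of $j$, and let $S_j$ be the vertex set of the subtree at $j$. Telescoping along paths gives

$$\sum_i\Lambda_ie_i=\Lambda_1\sum_ie_i+\sum_{j\ne1}(\Lambda_j-\Lambda_{j'})\sum_{i\in S_j}e_i .$$

The first term is $O(\delta^2)$ by (2). Minimality of the tree gives $\|y_j-y_{j'}\|=\operatorname{sep}_y(S_j)$. So the term for $j$ has norm $\lesssim(\operatorname{sep}_y(S_j)+\delta)\|\sum_{i\in S_j}e_i\|$, which is $O(\delta^2)$ by the two parts of (2). ∎

**Construction of Fit.** Estimate $P_1(y),\dots,P_n(y)$ to error $\delta^n$ by Lemma 9. Return any tuple in the unit ball whose moments are within $\delta^n$ of the estimates. The true profile qualifies, and Lemma 10 shows that every qualifying tuple is a sketch.

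**Construction of Gram.** Estimate $\Sigma=P_2(y)$ to error $\delta^4/(2\sqrt{2n})$ by Lemma 9. Return a nearest positive semidefinite matrix $\hat\Sigma$ of rank at most $n$, in Frobenius norm. Since $\Sigma$ is such a matrix, this at most doubles the error. The difference $\hat\Sigma-\Sigma$ has rank at most $2n$, so its nuclear norm is at most $\delta^4$. If $\Pi$ projects onto the range of $\hat\Sigma$, then

$$\sum_i\|(I-\Pi)y_i\|^2=\operatorname{tr}\big((I-\Pi)(\Sigma-\hat\Sigma)\big)\le\delta^4 .$$

## Appendix B. Analysis of the Lower Bound

**Lemma 12.** The construction of Section 4.1 has the following properties.

1. The power sums of $\theta^+$ and $\theta^-$ of orders $1,\dots,m-1$ agree, and $\sum_i\theta_i^\pm=0$.
2. $|f|\le1$, $|f'|\le2m$, and $f'$ is $5m^2$-Lipschitz.
3. $f^+-f^-\ge3/8$.

*Proof.* For $k<m$, the function $\cos^k\psi$ is a trigonometric polynomial of degree below $m$. Its average over any $m$ equally spaced angles is therefore its constant term. This proves part 1.

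Write $\mathcal T=\mathcal T_m$. On $[-1,1]$ we have $|\mathcal T|\le1$, $\sqrt{1-x^2}\,|\mathcal T'|\le m$, and $(1-x^2)\mathcal T''=x\mathcal T'-m^2\mathcal T$. Thus

$$f'=-4x(1-x^2)\mathcal T+(1-x^2)^2\mathcal T',\qquad f''=(12x^2-4)\mathcal T-7x(1-x^2)\mathcal T'-m^2(1-x^2)\mathcal T .$$

Since $|x|\sqrt{1-x^2}\le1/2$, we get $|f'|\le2+m\le2m$ and $|f''|\le8+3.5m+m^2\le5m^2$. Both $f$ and $f'$ vanish at $\pm1$, so part 2 holds on all of $\mathbb R$.

Finally, $f(\cos\psi)=\sin^4\psi\,\cos m\psi$ and $\sin^4\psi=\frac38-\frac12\cos2\psi+\frac18\cos4\psi$. The padding zeros contribute equally to $f^+$ and $f^-$. Hence

$$f^+-f^-=\frac{\lfloor n/m\rfloor}{n}\sum_{j=1}^{2m}\sin^4\frac{j\pi}m\ \ge\ \frac{\lfloor n/m\rfloor}{n}\cdot\frac{3m}4\ \ge\ \frac38 .\qquad∎$$

*Proof of Lemma 1.* Choose $c_0$ so that $m^2\epsilon\le c_0$ implies

$$b\le1,\qquad p\le1,\qquad \frac{2m\gamma}b=\sqrt{40\rho\epsilon}\le\lambda,\qquad 2\gamma+\frac b\alpha<\min\{\lambda,\Delta\}.$$

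Under task $i$, we have $\mathbb Ez=b\theta_i/\alpha$ and $\mathbb Ez^2=\sigma_G^2$. So $\mathcal L_i'=\phi'+b\theta_i/\alpha$, and Assumption 2 holds with a noiseless Hessian.

On $[-b,b]$, we have $\phi''(w)=\lambda-(\gamma/b)f'(-w/b)$. This lies in $[0,2\lambda]$ and has Lipschitz constant at most $5m^2\gamma/b^2=\rho$. Elsewhere $\phi''=\lambda h'$, which lies in $[0,\lambda]$ and is $\lambda$-Lipschitz. The pieces agree at $\pm b$. Thus $0\le\phi''\le L/2$, and Assumption 1 holds. Assumption 4 holds because $|\mathcal L_i'|\le1.5\lambda+2\gamma+b/\alpha\le G$.

Each $\mathcal L_i$ is convex, and $\mathcal L_i'(-1)<0<\mathcal L_i'(1)$. Hence $\mathcal L_i(0)-\min\mathcal L_i\le|\mathcal L_i'(0)|\le\Delta$. A gradient step of size $\alpha\le1/L$ does not increase $\mathcal L_i$, so $F(0)\le\frac1n\sum_i\mathcal L_i(0)$. Since $F\ge\frac1n\sum_i\min\mathcal L_i$, Assumption 3 holds.

Put $u(w)=w-\alpha\phi'(w)$. Using $\sum_i\theta_i^\pm=0$, we obtain

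$$F_\pm'(w)=(1-\alpha\phi''(w))\,\Gamma_\pm(u(w)),\qquad\Gamma_\pm(u)=\frac1n\sum_i\phi'(u-b\theta_i^\pm).$$

The first factor is at least $1/2$, and $\Gamma_\pm$ is nondecreasing. Since $h(w)=w$ on $[-1,1]$,

$$\Gamma_+(0)=-\Gamma_-(0)=\gamma(f^+-f^-)/2\ge3\gamma/16 .$$

Let $E=\{w:u(w)\ge0\}$. Then $F_+'\ge3\gamma/32>4\epsilon$ on $E$, and $F_-'<-4\epsilon$ outside $E$. ∎

*Proof of Lemma 2.* In one iteration, each cell is nonzero with probability $p$, independently of the other cells and of the tasks. So the set $S$ of nonzero cells has the same law under both instances.

Let $I(c)$ be the task in the row of cell $c$. Given $S$, the probability of the signs $(s_c)_{c\in S}$ is

$$\mathbb E\prod_{c\in S}\frac{1+s_c\theta_{I(c)}}2 .$$

This is a symmetric polynomial in $\theta_1,\dots,\theta_n$ of degree at most $|S|$. It is therefore a polynomial in the power sums of order at most $|S|$. If $|S|<m$, it takes the same value under both instances, by Lemma 12.

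The two arrays can thus be coupled to agree unless $|S|\ge m$, an event of probability at most $\binom{BK}mp^m$. A union bound over the $T$ iterations finishes the proof. ∎

*Proof of Theorem 3.* Suppose that $T\binom{BK}mp^m\le1/2$. By Lemma 2, the output of any algorithm satisfies $\mathbb P_+(\hat w\in E)+\mathbb P_-(\hat w\notin E)\ge1/2$. One of these probabilities is at least $1/4$. On that instance, Lemma 1 gives $\mathbb E|F'(\hat w)|>\epsilon$.

For part 1, take $m=BK+1$, so that the condition holds for every $T$. For part 2, take $m=n$, and use $\binom{BK}n\le(eBK/n)^n$, $p=250n^2\epsilon/(\rho\alpha^2\sigma_G^2)$ and $250e<680$. ∎

## Appendix C. Convergence Analysis of AnonMAML

*Proof of Lemma 6.* Let $\mathsf A$ and $\mathsf Y$ be the matrices with columns $a_i$ and $y_i$. For every $W$ with $\|W\|\le\kappa$, the guarantee of Gram gives

$$\Big|\operatorname{tr}\big([-W,I]\hat\Sigma[-W,I]^\top\big)-\|\mathsf Y-W\mathsf A\|_F^2\Big|\le(1+\kappa^2)\delta^4\le2\kappa^2\delta^4.\tag{4}$$

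*Correctness.* The stored tuple $\hat a$ is either the exact initial value or a direct output of Fit. So it is always a sketch of $a$, with fixed constants. If step 2 returns, then (4) gives $\|y_i-Wa_i\|\le\sqrt5\,\kappa\delta^2$. Consequently

$$y_i-W\hat a_i=W(a_i-\hat a_i)+O(\delta^2),\qquad \operatorname{sep}_y(S)\le\kappa\operatorname{sep}_a(S)+O(\delta^2).$$

Since $\operatorname{sep}_a(S)\le2$, both conditions in (2) pass from $(a,\hat a)$ to $(y,W\hat a)$. If step 3 returns, the same argument applies to the new memory, with $W=[0,\sqrt2I]$ and zero residual.

*Number of calls to Fit.* Define

$$M=\mathsf A^\top\mathsf A+\delta^4I_n,\qquad t=\operatorname{tr}(\mathsf YM^{-1}\mathsf Y^\top),\qquad W=\mathsf YM^{-1}\mathsf A^\top .$$

Since $\mathsf A^\top\mathsf A\preceq M$, we have $\|W\|_F^2\le t$. Also $\mathsf Y-W\mathsf A=\delta^4\mathsf YM^{-1}$ and $M\succeq\delta^4I$, so $\|\mathsf Y-W\mathsf A\|_F^2\le\delta^4t$. If $t\le\kappa^2$, this $W$ passes the test in step 2, by (4).

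Hence step 3 is reached only when $t>\kappa^2=2^{n+1}$. In that case the new matrix satisfies $M_{\rm new}\succeq\frac12(M+\mathsf Y^\top\mathsf Y)$, and

$$\det M_{\rm new}\ge2^{-n}\det M\cdot\det\big(I+M^{-1/2}\mathsf Y^\top\mathsf YM^{-1/2}\big)\ge2^{-n}(1+t)\det M>2\det M .$$

Initially $\det M=\delta^{4n}$. The reference $A$ always remains a probe, so the diagonal entries of $M$ are at most $2$. Hadamard's inequality gives $\det M\le2^n$. Step 3 therefore runs at most $n\log_2(2/\delta^4)$ times. ∎

*Proof of Lemma 7.* The matrix $U$ has at most $n$ columns, and $V$ has at most $n^2(n+1)$. For every point $x$ and unit vector $\omega$, we have $\mathbb E\|\nabla\ell(x;z)\|^2\le G^2+\sigma_G^2$ and $\mathbb E\|\nabla^2\ell(x;z)\omega\|^2\le L^2+\sigma_H^2$. So all maps in Algorithm 2 have second moments $O(1)$, and Lemma 6 applies.

Write $y_i=(\xi_i,N_i,g_i,J_i)$ for the profile of $Y$. The fundamental theorem of calculus gives $g_i^j-g_i^k=J_i^{jk}(c_j-c_k)$, so $y_i\in\mathcal V$. Step 5 therefore replaces each error $y_i-\hat y_i$ by its orthogonal projection, which preserves (2).

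Order $\hat y$ as in (2), which does not change the output, and put $e_i=y_i-\hat y_i\in\mathcal V$. Each $\xi_i$ is within $O(\delta)$ of some $c_j$, and within $O(\delta)$ of the $\xi$-block of $\hat y_i$. Hence

$$\|\xi_i-c_{j(i)}\|\lesssim\delta.\tag{5}$$

*Step 1: the true coefficients give the meta-gradient.* Let $j=j(i)$. Then

$$\Psi_j(y_i)=(I-\alpha\nabla^2\mathcal L_i(w))VV^\top q,\qquad q=\nabla\mathcal L_i(x_j)+\nabla^2\mathcal L_i(x_j)U(\xi_i-c_j).$$

By the choice of $V$, $\|q-VV^\top q\|\lesssim\delta^2$. By (5) and the Lipschitz Hessian, $\|q-\nabla\mathcal L_i(w+U\xi_i)\|\lesssim\delta^2$. By the choice of $U$, $\|w+U\xi_i-v_i(w)\|\lesssim\delta^2$. Together these give

$$\Psi_{j(i)}(y_i)=\nabla F_i(w)+O(\delta^2).\tag{6}$$

*Step 2: linearization.* All of $y_i$, $\hat y_i$ and $c_j$ have norm $O(1)$. Each $\Psi_j$ is a sum of products of at most three blocks. So its first two derivatives are $O(1)$ on a ball containing these points, in every dimension. Let $\Lambda_i$ be the restriction of $D\Psi_{j(i)}(y_i)$ to $\mathcal V$. Then $\|\Lambda_i\|\lesssim1$, and

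$$\Psi_{j(i)}(\hat y_i)=\Psi_{j(i)}(y_i)-\Lambda_ie_i+O(\delta^2).\tag{7}$$

*Step 3: nearby tasks have nearby derivatives.* Fix $i$ and $i'$. Put $j=j(i)$, $k=j(i')$ and $r=\|y_i-y_{i'}\|+\delta$. By (5), the norms of $c_j-c_k$, $\xi_i-c_j$ and $\xi_i-c_k$ are all $O(r)$. On $\mathcal V$ we have $\Psi_j-\Psi_k=N\cdot H$, where

$$H=J^{jk}(c_j-c_k)+J^{jj}(\xi-c_j)-J^{kk}(\xi-c_k).$$

The derivative of $\Psi_j-\Psi_k$ at $y_i$, in a direction $\dot y\in\mathcal V$, is

$$\dot N\,H(y_i)+N_i\Big[\dot J^{jk}(c_j-c_k)+\dot J^{jj}(\xi_i-c_j)-\dot J^{kk}(\xi_i-c_k)+(J_i^{jj}-J_i^{kk})\dot\xi\Big].$$

We have $\|H(y_i)\|\lesssim r$. The Lipschitz Hessian gives $\|J_i^{jj}-J_i^{kk}\|\lesssim\|c_j-c_k\|\lesssim r$. So this derivative has norm $O(r\|\dot y\|)$. Also $\|D\Psi_k(y_i)-D\Psi_k(y_{i'})\|\lesssim r$. Therefore $\|\Lambda_i-\Lambda_{i'}\|\lesssim r$.

Lemma 11, applied in $\mathcal V$, now gives $\|\sum_i\Lambda_ie_i\|\lesssim\delta^2$. Averaging (6) and (7) over $i$ proves the lemma. ∎

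*Proof of Theorem 8.* Choose $\delta$ to be a small constant multiple of $\sqrt\epsilon$, so that the error in Lemma 7 is at most $\epsilon/8$. Allow at most $R=\lceil16L_F\Delta/\epsilon^2\rceil+1$ calls to MetaGrad and at most $n\log_2(2/\delta^4)$ calls to Fit. Return $0$ if a cap would be exceeded or a subroutine has no valid output.

There are $O(R)$ calls to Fit and Gram in total. Each uses fresh iterations, so its guarantee holds conditionally on the past. Choose $\zeta$ to be a small constant multiple of $\epsilon/R$. Then the probability that any call fails is at most $\epsilon/(8G)$.

Suppose that no call fails. By Lemma 6, the cap on Fit is respected. Whenever $\|\hat G\|>\epsilon/2$, the error in $\hat G$ is at most $\|\hat G\|/4$, and so

$$F\Big(w-\frac{\hat G}{L_F}\Big)\le F(w)-\frac{\langle\nabla F(w),\hat G\rangle}{L_F}+\frac{\|\hat G\|^2}{2L_F}\le F(w)-\frac{\|\hat G\|^2}{4L_F}<F(w)-\frac{\epsilon^2}{16L_F}.$$

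By Assumption 3, the algorithm stops within $R$ calls, at a point with $\|\nabla F(\hat w)\|\le5\epsilon/8$. Since $\|\nabla F\|\le2G$ everywhere, $\mathbb E\|\nabla F(\hat w)\|\le5\epsilon/8+\epsilon/4=7\epsilon/8$.

The number of iterations is

$$O\Big(\big(\delta^{-2n}\log(2/\delta)+R\,\delta^{-8}\big)\log(2/\zeta)\Big)=O\big(\epsilon^{-n}\log^2(1/\epsilon)+\epsilon^{-6}\log(1/\epsilon)\big).\qquad∎$$

## Appendix D. Additional Theoretical Results

### D.1 Proof of Corollary 1

For the lower bounds, use the construction of Section 4.1 with one copy of the $m$ cosines in each group. The group labels and the set $S$ of nonzero cells have the same joint law under both instances. Given these, the probability of a sign pattern factors over the groups. Each factor is a symmetric polynomial of degree at most $|S|$ in the parameters of one group.

Lemma 2 therefore holds unchanged. As in the proof of Theorem 3, success requires $T\binom{BK}mp^m>1/2$. This proves both lower bounds.

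For the upper bound, put $B'=\min\{B,m\}$, so that $B'K\ge m$. An iteration contains at least $B'$ tasks of a given group with probability at least $1/\binom nB$. Conditionally on this event, the first $B'$ rows with that label form an anonymous iteration for the $m$ tasks of the group.

Run MetaGrad separately for each group, with its own memory, and use the average of the outputs in Algorithm 3. Lemmas 6 and 7 do not use Assumption 3, so they apply to each group. The proof of Theorem 8 then needs $\tilde O(\epsilon^{-m}+\epsilon^{-6})$ usable iterations.

By a Chernoff bound, a constant multiple of that many iterations supplies them, except with probability $\epsilon/(16G)$. Returning $0$ in that event adds at most $\epsilon/8$ to the expected gradient norm. ∎

### D.2 Bounded Noise

In Section 4.1, instead let $z=\pm\sigma_G$ with probability $(1\pm\sqrt p\,\theta_i)/2$. The mean and second moment of $z$ are unchanged, so Lemma 1 still holds. Relative to uniform signs $s$, one iteration has density

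$$\mathbb E\prod_c\big(1+\sqrt p\,s_c\theta_{I(c)}\big)=\sum_Sp^{|S|/2}\,\mu_S(\theta)\prod_{c\in S}s_c .$$

Here $S$ ranges over sets of cells, and $\mu_S$ is a symmetric polynomial of degree $|S|$ with $|\mu_S|\le1$. The terms with $|S|<m$ agree under both instances, so the laws are equal if $BK<m$.

If $BK\sqrt p\le1/2$, both densities are at least $(1-\sqrt p)^{BK}\ge1/2$. By Parseval's identity, the $\chi^2$-divergence of one iteration is then at most $8\sum_{k\ge m}(BKp)^k\le16(BKp)^m$. This also bounds its Kullback–Leibler divergence. Pinsker's inequality gives total variation distance at most $1/2$ for all $T\le(BKp)^{-m}/32$.

Taking $m=BK+1$ or $m=n$ as before, the threshold and the $\Omega(\epsilon^{-n})$ bound for fixed $B,K$ both hold with samples bounded by $\sigma_G$.
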